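# A Short Proof of the Risk Bound for Block Thresholded Wavelet Estimators with Gaussian ρ-Mixing Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that block thresholding attains the rate $n^{-2s_2/(2s_2+1)}$ over the function classes of Hall, Kerkyacharian and Picard, for jointly Gaussian errors with summable ρ-mixing coefficients. One deterministic inequality replaces the usual case analysis, and the noise is handled by one Gaussian integral. We assume that the threshold constant exceeds the normalized variance of the empirical coefficients, and that the number of irregularities stays a factor $(\log n)^3$ below its critical order. This is the theorem of Doosti and Niroumand with three of its hypotheses corrected. Examples show that each of the three is insufficient as printed.

**Keywords:** Block thresholding; Oracle inequality; Rates of convergence; ρ-mixing

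## 1. Introduction

For a sequence $\{\varepsilon_m,\ m\ge1\}$, let $\rho(s)$ be the supremum of $|\operatorname{corr}(F,G)|$ over all $m$ and all square integrable functions $F$ of $(\varepsilon_1,\dots,\varepsilon_m)$ and $G$ of $(\varepsilon_{m+s},\varepsilon_{m+s+1},\dots)$. We wish to estimate $g$ from

$$Y_m=g(m/n)+\varepsilon_m,\qquad m=1,\dots,n,\tag{1.1}$$

where each $\varepsilon_m$ is $N(0,\sigma^2)$ and $\sum_s\rho(s)<\infty$. The function $g$ lies in a class $\mathcal H$ whose members have smoothness $s_2$, except on at most $C_32^{i\gamma}$ intervals at each scale $2^{-i}$, where they have smoothness $s_1$. Put

$$a=\frac1{2s_2+1}-\frac{\gamma}{2s_1+1}.$$

Hall, Kerkyacharian and Picard [12] introduced these classes and studied block thresholding over them for independent errors. Doosti and Niroumand [10, Theorem 3.1] stated the rate $n^{-2s_2/(2s_2+1)}$ for model (1.1). Their proof follows [12]. It divides the risk into four terms, divides two of these into nine further pieces according to level and block energy, and applies Borell's inequality.

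Read literally, the statement in [10] is false (Proposition 3.1). We prove it with three corrections.

1. **The errors are jointly normal.** The proof in [10] uses this, although the statement mentions only the marginals.
2. **The threshold constant satisfies $c>\omega^2$,** where $\omega^2$ is the normalized coefficient variance (2.4). The choice $c\ge48\sigma^2$ of [10] qualifies if the coefficients have variance $\sigma^2/n$, as is asserted there after (3.6). It also qualifies if $\sum_s\rho(s)<23.5$. For stationary Gaussian errors, the estimator is inconsistent whenever $c<\omega^2$.
3. **$C_3=O(n^a(\log n)^{-3})$.** This admits every fixed $C_3$ when $a>0$. Under the printed condition, $C_3=O(n^{a+\delta})$ for all $\delta>0$, the rate can be unattainable by any estimator.

The closest earlier arguments use oracle inequalities in the sense of Donoho and Johnstone [9]. Cai [1, 2] proved block versions for independent Gaussian errors and applied them to $\mathcal H$. Chesneau [4] treats hard block thresholding over Besov balls through a moment condition and a concentration inequality. Chesneau, Fadili and Starck [5] treat Stein's block rule in a sequence model with correlated noise. The idea of bounding the thresholding error deterministically is also not ours: see Delyon and Juditsky [8], Cavalier and Tsybakov [3], and Klopp and Noskov [13, Lemma C.1].

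Our simplification lies in the form of the deterministic bound, (3.2). Its remainder is a Lipschitz function of the error, so the triangle inequality separates the discretization bias from the noise. There are then no events to distinguish and no tail probabilities to estimate, and every $c>\omega^2$ is allowed. Apart from the wavelet basis itself, the proof uses no result from the literature.

Section 2 describes the estimator and the class. Section 3 contains the theorem and its proof, followed by the examples, on which the proof does not depend.

## 2. Preliminaries

We write $A\lesssim B$ if $A\le KB$ with $K$ independent of $n$, $g$, $C_3$ and the level and position indices. Throughout, $n$ is large. The Euclidean norm is $|\cdot|$, and the norm of $L^2(\mathbb R)$ is $\|\cdot\|$.

### 2.1. Wavelet Estimators

Let $\phi,\psi$ be a Coiflet pair of order $N$; see [7]. That is, they are bounded, are supported in some interval $[-b,b]$, generate an orthonormal multiresolution analysis, and satisfy

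$$\int p\phi=p(0),\qquad \int p\psi=0\qquad\text{for all polynomials $p$ of degree}<N.\tag{2.1}$$

The Haar pair has order $1$. Set $i_0=\lceil(\log_2n)/(2N+1)\rceil$, $i_1=\lceil\log_2n\rceil$ and $\nu_i=n2^{i-i_1}\in(2^{i-1},2^i]$, and let

$$\phi_{ij}(x)=\nu_i^{1/2}\phi(\nu_ix-j),\qquad\psi_{ij}(x)=\nu_i^{1/2}\psi(\nu_ix-j).$$

If $n=2^{i_1}$, as equation (3.1) of [10] presupposes, this is the usual basis. For other $n$, the dilation aligns the basis with the design points and leaves the empirical coefficients unchanged.

Cut each level into blocks of $l=\lceil(\log n)^2\rceil$ consecutive indices. For a block $B$ at level $i$ and $f\in L^2$, write $f_B=(\langle f,\psi_{ij}\rangle)_{j\in B}$. Let $P$ be the projection onto the span of the $\phi_{i_0j}$. Define

$$\hat G=n^{-1/2}\sum_{m=1}^nY_m\phi_{i_1m},\qquad \lambda^2=\frac{cl}n,\qquad T(y)=y\,I(|y|>\lambda).$$

The estimator of [10, 12] is

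$$\hat g=P\hat G+\sum_{i=i_0}^{i_1-1}\ \sum_{B\text{ at level }i}\ \sum_{j\in B}T(\hat G_B)_j\,\psi_{ij}.\tag{2.2}$$

At these levels, only indices $j\in[-2b,\nu_i+2b]$ can give nonzero coefficients of $\hat G$ or of a function supported in $[0,1]$. Let $\mathcal B$ be the set of blocks in (2.2) that contain such an index. It has $O(2^i/l)$ members at level $i$.

The noise in $\hat G$ is $Z=n^{-1/2}\sum_{m=1}^n\varepsilon_m\phi_{i_1m}$. For $f\in L^2$, put $f_m=\langle f,\phi_{i_1m}\rangle$, and let $\rho(0)=1$. Since $2|f_mf_{m'}|\le f_m^2+f_{m'}^2$,

$$n\operatorname{Var}\langle Z,f\rangle\le\sigma^2\sum_{m,m'}\rho(|m-m'|)|f_mf_{m'}|\le\Lambda\|f\|^2,\qquad\Lambda=\sigma^2\Big(1+2\sum_{s\ge1}\rho(s)\Big).\tag{2.3}$$

The threshold constant will be compared with

$$\omega^2=\limsup_{n\to\infty}\ \max_{B\in\mathcal B}\ \frac nl\,E|Z_B|^2.\tag{2.4}$$

By (2.3), $\omega^2\le\Lambda$. For independent errors, $\omega^2=\sigma^2$.

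### 2.2. The Class of Functions, $\mathcal H$

Call $[j2^{-i},(j+v)2^{-i}]$ the $j$th *cell* of level $i$.

**Definition 2.1.** The class $\mathcal H$ consists of the measurable functions $g$ that vanish outside $[0,1]$, satisfy $|g|\le C_0$, and have the following property. For each $i\ge0$ there is a set $S_i$ of at most $C_32^{i\gamma}$ integers such that, whenever the $j$th cell of level $i$ lies in $[0,1]$, some polynomial of degree $<N$ approximates $g$ uniformly on that cell to within

- $C_12^{-is_1}$ if $j\in S_i$;
- $C_22^{-is_2}$ if $j\notin S_i$.

We assume that $0\le s_1\le s_2$, and that either $v>1$ or $v=N=1$.

This includes the setting of [10]. There $v=1$ and $\phi$ is supported in $[0,1]$. Since $\int\phi=\int\phi^2=1$, this forces $\phi=I_{[0,1]}$ and $N=1$. Allowing any $v>1$ brings in Coiflets of all orders.

The bound $C_0$ is automatic if approximation is required for every integer $j$, as in [10]. Indeed, if $v>1$, the polynomial for the cell $[0,v]$ is bounded on $(1,v]$ and hence on $[0,1]$. If $v=N=1$, use the cells $[0,1]$ and $[1,2]$.

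The next lemma is a variant of [12, Proposition 3.1]. Put

$$\beta_{ij}=\langle g,\psi_{ij}\rangle,\qquad r_j=n^{-1/2}g(j/n)I(1\le j\le n)-\langle g,\phi_{i_1j}\rangle.$$

**Lemma 2.1.** *Let $g\in\mathcal H$ and $i\ge i_0$. The nonzero $\beta_{ij}$ fall into three groups:*

| Group | Number of indices | Bound on the square |
|---|---|---|
| regular | $\lesssim2^i$ | $\lesssim2^{-i(2s_2+1)}$ |
| irregular | $\lesssim C_32^{i\gamma}$ | $\lesssim2^{-i(2s_1+1)}$ |
| boundary | $\lesssim1$ | $\lesssim2^{-i}$ |

*The same holds for the $r_j$, with $i=i_1$.*

**Proof.** We may assume $v>1$. For if $v=N=1$, approximating $g$ on two adjacent cells by its value at their common endpoint puts $g$ in a class with $v=2$, with $C_3$ doubled and $C_1,C_2$ enlarged.

We have $\beta_{ij}=\nu_i^{-1/2}L[g((j+\cdot)/\nu_i)]$ with $Lf=\int f\psi$. For $j\ne0$, the same formula gives $r_j$, with $i=i_1$ and $Lf=f(0)-\int f\phi$. By (2.1), both functionals annihilate polynomials of degree $<N$. So the coefficient is bounded in absolute value by a constant times

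$$2^{-i/2}\inf_{\deg p<N}\ \sup_{W_j}|g-p|,\qquad W_j=[(j-b)/\nu_i,\ (j+b)/\nu_i].$$

Only the $O(2^i)$ intervals $W_j$ that meet $[0,1]$ matter.

Fix an integer $d\ge0$ with $(v-1)2^d\ge4b$. Then $W_j$ lies in the cell of level $i-d$ with index $\lfloor2^{i-d}(j-b)/\nu_i\rfloor$, and each cell arises from at most $2^d$ values of $j$. Cells inside $[0,1]$ give the first two groups. The other cells that occur contain $0$ or $1$, so there are $O(1)$ of them, and for these we take $p=0$. Finally, $r_0=O(n^{-1/2})$ joins the boundary group. ∎

## 3. Main Results

Conditions (C) are the following, in the setting of Section 2:

- the errors are jointly Gaussian, each is $N(0,\sigma^2)$, and $\sum_s\rho(s)<\infty$;
- $c>\omega^2$, for which $c>\Lambda$ is sufficient;
- $0\le s_1\le s_2\le N$, $s_2>0$ and $0\le\gamma<2s_1+1$.

Stationarity is not assumed.

**Theorem 3.1.** *Under conditions (C), for any $C_0,C_1,C_2>0$ there are constants $K$ and $n_0$ such that, for all $n\ge n_0$ and all $C_3\ge0$,*

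$$\sup_{g\in\mathcal H}\int E(\hat g-g)^2\le K\,n^{-2s_2/(2s_2+1)}\big\{1+C_3\,n^{-a}(\log n)^3\big\}.\tag{3.1}$$

*Hence the risk is $O(n^{-2s_2/(2s_2+1)})$ if $C_3=O(n^a(\log n)^{-3})$. It is at most $n^{-2s_2/(2s_2+1)}(K+o(1))$ if $C_3=O(n^{a-\delta})$ for some $\delta>0$, and in particular if $C_3$ is fixed and $\gamma<(2s_1+1)/(2s_2+1)$.*

**Proof.** Put $\kappa=\gamma/(2s_1+1)<1$, and fix $\tau\in(0,1)$ with $\tau^4c>\omega^2$.

**Part (a). Decomposition of the risk.** For all $y,\theta\in\mathbb R^l$,

$$|T(y)-\theta|\le\frac2{1-\tau}\big\{\min(|\theta|,\lambda)+e\big\},\qquad e=(|y-\theta|-\tau\lambda)_+.\tag{3.2}$$

Indeed, $|T(y)-y|\le\lambda$ gives $|T(y)-\theta|\le2\lambda+e$. Also

$$(1-\tau)|T(y)|\le(|y|-\tau\lambda)_+\le|\theta|+e,$$

which gives $|T(y)-\theta|\le2(|\theta|+e)/(1-\tau)$.

Write $\hat G=g+u+Z$, where $u=E\hat G-g$. Apply (3.2) with $y=\hat G_B$ and $\theta=g_B$, noting that $e\le|u_B|+(|Z_B|-\tau\lambda)_+$. The coarse part of $\hat g-g$ is $Pu+PZ$, and at levels $i\ge i_1$ its coefficients are those of $u$. Parseval's identity therefore yields

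$$E\|\hat g-g\|^2\lesssim\underbrace{\|u\|^2}_{R_1}+\underbrace{\sum_{B\in\mathcal B}\min(|g_B|^2,\lambda^2)}_{R_2}+\underbrace{E\|PZ\|^2}_{R_3}+\underbrace{\sum_{B\in\mathcal B}E(|Z_B|-\tau\lambda)_+^2}_{R_4}.$$

**Part (b). The four bounds.**

*Bound for $R_1$.* We have $R_1=\sum_jr_j^2+\sum_{i\ge i_1}\sum_j\beta_{ij}^2$. By Lemma 2.1,

$$R_1\lesssim\sum_{i\ge i_1}\big(2^{-2is_2}+C_32^{-i(2s_1+1)(1-\kappa)}+2^{-i}\big)\lesssim n^{-2s_2}+C_3n^{\kappa-1}+n^{-1}.$$

*Bound for $R_2$.* The map $x\mapsto\min(x,\lambda^2)$ is subadditive, so the three groups of Lemma 2.1 may be counted separately. Level $i$ has $O(2^i/l)$ blocks, and so contributes at most a constant times

$$\min(2^{-2is_2},2^i/n)+C_32^{i\gamma}\min(2^{-i(2s_1+1)},\lambda^2)+\lambda^2.$$

The first terms form two geometric series, which meet at $2^i=n^{1/(2s_2+1)}$. The second term is at most $C_3\lambda^{2(1-\kappa)}$, because $\min(x,y)\le x^\kappa y^{1-\kappa}$. There are $O(\log n)$ levels, so

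$$R_2\lesssim n^{-2s_2/(2s_2+1)}+(C_3n^{\kappa-1}+n^{-1})(\log n)^3.$$

*Bound for $R_3$.* By (2.3) and $s_2\le N$, we have $R_3\lesssim2^{i_0}/n\lesssim n^{-2s_2/(2s_2+1)}$.

*Bound for $R_4$.* Let $\mu_1,\dots,\mu_l$ be the eigenvalues of the covariance matrix of $\sqrt n\,Z_B$. By (2.3), each is at most $\Lambda$. By (2.4), their sum is at most $\tau^4cl$. Take $t=(1-\tau)/(2\Lambda)$, so that $1-2t\mu_k\ge\tau$. Since $Z_B$ is Gaussian and $-\log(1-x)\le x/(1-x)$,

$$E\exp(tn|Z_B|^2)=\prod_k(1-2t\mu_k)^{-1/2}\le\exp\Big(\frac t\tau\sum_k\mu_k\Big)\le\exp(t\tau^3cl).$$

For $x\ge0$, we have $(x-\tau\lambda)_+^2\le(x^2-\tau^2\lambda^2)_+\le(tn)^{-1}\exp(tnx^2-t\tau^2cl)$. As $\mathcal B$ has $O(n)$ members and $l\ge(\log n)^2$,

$$R_4\lesssim\exp\{-t\tau^2(1-\tau)cl\}\lesssim n^{-1}.$$

The four bounds give (3.1), since $n^{\kappa-1}=n^{-2s_2/(2s_2+1)}n^{-a}$. ∎

**Remark 3.1.** For $n=2^{i_1}$, one may instead use an orthonormal multiresolution basis of $L^2[0,1]$ that differs from ours only in $O(1)$ boundary functions per level, with supports of measure $O(2^{-i})$; compare [6]. By the Cauchy–Schwarz inequality, their coefficients satisfy the boundary bound of Lemma 2.1. The rest of the proof is unchanged.

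It remains to justify the three corrections listed in Section 1.

**Proposition 3.1.**

(i) *Let the errors be stationary and Gaussian with $\sum_s\rho(s)<\infty$. If $c<\omega^2$, the risk of $\hat g$ at $g=0$ stays bounded away from zero. For the Haar pair and any given $c$ and $\sigma^2$, this happens for some finitely dependent sequence.*

(ii) *There are $N(0,\sigma^2)$ errors with $\rho(s)=O(s^{-2})$ such that, for the Haar pair and any $c>0$, the risk at $g=0$ is at least $n^{-o(1)}$.*

(iii) *Let the errors be independent $N(0,\sigma^2)$, and let $s_1=\gamma=\frac12<s_2<1$ and $C_3=n^a\log n$. Then every estimator has maximal risk $\gtrsim n^{-2s_2/(2s_2+1)}\log n$ over $\mathcal H$.*

**Proof.** (i) The inner product $\langle\psi_{i_1-k,j},\phi_{i_1m}\rangle$ depends only on $k$ and $m-2^kj$. By stationarity, $n\operatorname{Var}\langle Z,\psi_{i_1-k,j}\rangle$ therefore equals a constant $\omega_k^2$ for $2b<j\le n2^{-k}-2b$. Only $O(1)$ other indices per level give a nonzero value, and these values are at most $\Lambda$. Hence $\omega^2=\sup_{k\ge1}\omega_k^2$.

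Choose $k$ with $\omega_k^2>c$, and sum the inequality $|T(Z_B)|^2\ge|Z_B|^2-\lambda^2$ over the blocks of $\mathcal B$ at level $i_1-k$. At $g=0$ this gives

$$E\|\hat g\|^2\ge2^{-k}(\omega_k^2-c)+o(1).$$

For the example, let $q=2^{k-1}$ and $\varepsilon_m=\sigma q^{-1/2}(\xi_m+\dots+\xi_{m+q-1})$, with independent standard normal $\xi_m$. For the Haar pair, $\omega_k^2$ is the variance of

$$(2q)^{-1/2}(\varepsilon_1+\dots+\varepsilon_q-\varepsilon_{q+1}-\dots-\varepsilon_{2q}).$$

For $m\le q$, the coefficient of $\xi_m$ here is $\sigma m/(q\sqrt2)$. Thus $\omega_k^2\ge q\sigma^2/6$, which exceeds $c$ for large $q$. For $c=48\sigma^2$, the value $q=512$ suffices.

(ii) Mark each dyadic set $D=\{j2^k+1,\dots,(j+1)2^k\}$, $j,k\ge0$, independently with probability $p_k=4^{-k^2}$, and attach to it an independent $N(0,\sigma^2)$ variable $\xi_D$. Almost surely, each $m$ lies in a largest marked set $D(m)$. Put $\varepsilon_m=(-1)^m\xi_{D(m)}$, which is $N(0,\sigma^2)$. The event $A_D$ that $D$ is a maximal marked set has probability $p_k\prod_{k'>k}(1-p_{k'})\asymp p_k$.

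Let $F,G$ be as in the definition of $\rho(s)$, with mean zero and variance one. Let $\Delta_DF$ be $F$ minus its average over $\xi_D$ and the mark of $D$. We use an inequality of Efron–Stein type [11]:

$$|EFG|\le\sum_D\|\Delta_DF\|_2\,\|\Delta_DG\|_2.$$

To obtain it, reveal the independent pairs (mark, $\xi_D$) one at a time. The resulting martingale differences of $F$ and $G$ are conditional expectations of $\Delta_DF$ and $\Delta_DG$, so the Cauchy–Schwarz inequality applies term by term.

Only sets $D$ containing both $m$ and $m+s$ contribute. There is at most one of each size $2^k>s$. Suppose $m$ lies in the left half $D'$ of $D$. Then $(\varepsilon_1,\dots,\varepsilon_m)$ has the same law given $A_D$ as given $A_{D'}$, so

$$E(F^2I_{A_D})\le\Pr(A_D)/\Pr(A_{D'})\lesssim16^{-k}.$$

Let $F^0$ be $F$ evaluated with $D$ unmarked. It is independent of $\xi_D$ and the mark of $D$, equals $F$ off $A_D$, and satisfies $E((F^0)^2I_{A_D})\le p_k/(1-p_k)$. Hence $\|\Delta_DF\|_2\le\|F-F^0\|_2\lesssim4^{-k}$, while $\|\Delta_DG\|_2\le1$. If $m$ lies in the right half of $D$, so does $m+s$, and the roles of $F$ and $G$ are exchanged. Thus $\rho(s)\lesssim\sum_{2^k>s}4^{-k}\lesssim s^{-2}$.

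Now let $g=0$ and $4l\le2^k<8l$. The finest empirical Haar coefficients are $(\varepsilon_{2j}-\varepsilon_{2j+1})/\sqrt{2n}$. Each $D\subset\{1,\dots,n\}$ of size $2^k$ contains all $2l$ indices used by some finest-level block. On $A_D\cap\{\xi_D^2>c\}$, that block has energy $2l\xi_D^2/n>\lambda^2$ and is retained. The risk is therefore

$$\gtrsim n2^{-k}p_k\lambda^2\gtrsim p_k=\exp\{-O((\log\log n)^2)\}.$$

(iii) We use Assouad's hypercube method. Let $\Phi$ be the Cantor function of the set obtained from $[0,1]$ by repeatedly deleting middle halves. Put $w(x)=\Phi(1-|2x-1|)$ on $[0,1]$, and $w=0$ elsewhere. Then $w$ is Hölder continuous of order $\frac12$. It is nonconstant on $O(\delta^{-1/2})$ intervals of any grid of mesh $\delta\le1$.

For a small fixed $\eta>0$, set $h=n^{-1/2}$, $M=\lfloor\eta C_3n^{1/4}\rfloor$ and

$$g_\theta(x)=\eta h^{1/2}\sum_{k=0}^{M-1}\theta_k\,w(x/h-k),\qquad\theta_k=\pm1.$$

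Since $0<a<\frac14$, we have $C_3\to\infty$ and $Mh\to0$. The Hölder constant of $g_\theta$ is $O(\eta)$. The number of level $i$ cells on which $g_\theta$ is nonconstant is $O(1+Mh2^i)$ if $h2^i\le1$, and $O(M(h2^i)^{1/2})$ otherwise. Both are $O(1+\eta C_32^{i/2})$. So $g_\theta\in\mathcal H$ for small $\eta$ and large $n$, the approximating polynomial being the value at the left end of each cell.

The $M$ bumps do not overlap. Each has squared norm $\asymp1/n$, and the sum of its squares over the design points is at most $\eta^2h(nh+1)=O(1)$. Give the $\theta_k$ independent uniform signs. Each sign is then observed in independent Gaussian noise with bounded signal-to-noise ratio, so its expected posterior variance is bounded below. The Bayes risk is therefore

$$\gtrsim M/n\asymp n^{-2s_2/(2s_2+1)}\log n.\qquad∎$$
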